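\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimum Age of Information in Large Non-Terrestrial Networks with Vanishing Thrust and Energy Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to leading order, the smallest Age of Information (AoI) that a large satellite constellation can guarantee at every ground location when its satellites may use a thrust that tends to zero. The $N_S$ satellites share one altitude under two-body gravity, have footprints of angular radius $\varphi$, and stay within a vanishing distance of circular orbits. If $N_S\varphi\to\infty$, $N_S\varphi^2\to0$ and energy is sufficient, the minimum time-average AoI is $(1+o(1))/(2\Lambda)$, where $\Lambda$ is the largest pass rate that can be offered to all locations at once. On a non-rotating Earth, this is half the value in the Poisson model. For a source that harvests energy at rate $\xi$ and pays one unit per probe and $N$ units per payload, the minimum is $\frac12\max\{1/\Lambda,(N+1)/\xi\}$ up to an arbitrarily small relative error. This holds when the buffer is large enough and a pass lasts a small but fixed fraction of the update period, and it is attained without any ephemeris. The same construction covers the whole Earth continuously with $(1+o(1))\,8\pi/(3\sqrt3\varphi^2)$ satellites as $\varphi\to0$. This matches the bound for motionless footprints and improves on polar streets of coverage by a factor of $\pi/2$. All results are asymptotic, and oblateness, drag and collisions are not modeled.
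\end{abstract}

\section{Introduction}

Non-terrestrial networks (NTNs) use low Earth orbit (LEO) satellites to collect status updates from sensors that no terrestrial network reaches. Such a sensor often relies on energy harvesting (EH), sees a satellite only during short passes, and does not know when the next pass begins. The freshness of its data is measured by the Age of Information (AoI).

Zhao, Pappas, Jin and Yang \cite{zhao} computed the AoI of this system when the satellites form a Poisson point process and the sensor probes the channel at random times. Their analysis evaluates one constellation model and one policy, and it raises a design question. Given a number of satellites and a harvesting rate, how fresh can the information be, over all constellations and all probing policies?

The number of satellites limits how many passes a location receives, and the AoI is smallest when these passes are evenly spaced. It is not clear that even spacing can hold everywhere at once. Satellites that fly side by side can keep a regular pattern, but neighboring great circles converge. A polar constellation therefore crowds the poles and gives the equator only $2/\pi$ of the mean satellite density. Mixing inclinations equalizes the density, but then many streams of satellites cross above each location, and their relative timing changes from place to place.

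We show that this conflict disappears for large constellations once an arbitrarily small thrust is allowed. Crossing streams can be sorted into separate moving regions, so that each location is served by one regular stream at a time.

\subsection{Related Work}

Stochastic geometry has been used to evaluate the average and peak AoI of random constellations \cite{zhao,lu,gabr}. For Walker constellations, Choi and Baccelli \cite{choi} developed a dynamical description, and Rombouts, Famaey and Sanchez-Vital \cite{rombouts} derived the distribution of coverage gaps. Kang, Tripathi and Brinton \cite{kang} optimized the transmit power for a given periodic link profile. In these works the constellation model is an input. For a link that is always available, Wu, Yang and Wu \cite{wu} showed that evenly spaced updates are optimal for an EH source with an infinite buffer. Our energy converse is their bound.

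Constellation design has mostly optimized within structured families, such as Walker patterns \cite{walker} and polar streets of coverage \cite{beste,adams}, or numerically for a given mission \cite{jeon,kacker}. For small footprints, streets of coverage are the most economical designs for continuous global coverage that we know of. They use $\pi/2$ times as many satellites as the static covering bound of L.~Fejes T\'oth \cite{fejes} requires. The same factor is known to be unavoidable in one extreme case. By the zone theorem of Jiang and Polyanskii \cite{jiang}, visiting every point of a non-rotating Earth once per revolution takes at least $\pi/(2\varphi)$ satellites on exact circular orbits, although the swept area alone suggests $1/\varphi$. We study revisit times much shorter than one revolution.

Our proofs borrow several ideas. The comparison of regular and random sweeping goes back to Koopman \cite{koopman}, and the swept-area estimate to Hotelling \cite{hotelling}. The coordinates that straighten all orbits are Penrose's conformal chart \cite[Sec.~5.1]{hawking}. The nested stripes adapt the iterated laminates used for divergence-free fields \cite{garroni} and in convex integration \cite{delellis}. The probing rule is a form of the serial search used in frame synchronization.

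\subsection{Contributions}

The following results hold for one altitude, two-body gravity and small footprints. The rotation of the Earth is included.

\begin{itemize}
\item We prove a steering theorem (Theorem~\ref{th:steer}). A constellation with vanishing thrust can serve every location at every time, with asymptotically the efficiency of a single lattice sliding over a plane. For each fixed accuracy, the thrust decays polynomially.
\item We find the minimum AoI and the minimum revisit time, including their constants, when $N_S\varphi\to\infty$ and $N_S\varphi^2\to0$ (Theorem~\ref{th:aoi}). We also find the asymptotically minimum number of satellites for continuous global coverage (Corollary~\ref{cor:cover}). These minima are over all constellations with vanishing steering.
\item We solve the joint design of the constellation and the probing policy to leading order, for a large enough buffer and a small fixed ratio of pass duration to update period (Theorem~\ref{th:eh}). A source with only a timer does as well as one that knows every future pass. In the Poisson on--off model of \cite{zhao}, every policy without an ephemeris can be worse by an arbitrarily large factor (Proposition~\ref{pr:poisson}).
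\end{itemize}

\section{System Model}

We keep the footprint and energy models of \cite{zhao}, but the constellation and the policy are now design variables.

\subsection{Network Configuration}

All $N_S$ satellites fly at one altitude. We project positions onto the unit sphere $\Sp$ in an inertial frame, and choose the time unit so that one revolution lasts $2\pi$. A \emph{circular orbit} is a curve $\gamma(t)=a\cos t+a'\sin t$ with $a,a'$ orthonormal.

A constellation is \emph{$\beta$-steered} if each trajectory $\tilde\gamma:\R\to\Sp$ is $C^2$ and has a fixed circular orbit $\gamma$ with
\begin{equation}
|\tilde\gamma^{(i)}(t)-\gamma^{(i)}(t)|\le\beta,\qquad i=0,1,2,\quad t\in\R .
\end{equation}
In units of the local gravity, the thrust is $\tilde\gamma''+\tilde\gamma$, so it never exceeds $2\beta$.

The Earth turns about its pole $p\in\Sp$ at a fixed rate $\kappa\in[0,1)$, with $\kappa\approx0.07$ in LEO. A source at location $x$ has position $R_{\kappa t}x$ at time $t$, where $R_s$ is the rotation about $p$ through the angle $s$. It is \emph{covered} when some satellite is within angular distance $\varphi$. A satellite at $x$ with unit velocity $v$ has ground velocity
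\begin{equation}
u(x,v)=v-\kappa\,p\times x,\qquad 1-\kappa\le|u|\le1+\kappa .
\end{equation}
We write $\eta=N_S\varphi^2/4$, which is asymptotically the mean number of visible satellites.

\subsection{Packet Transmissions}

Energy units arrive as a Poisson process of rate $\xi$ and enter a buffer of size $B$. A probe costs one unit and reveals whether the source is covered. After a successful probe, the source may deliver a fresh update for $N$ further units. Every update needs its own probe. A \emph{policy} chooses the probing and transmission times, subject to the stored energy. The fixed delay $3D$ of \cite{zhao} only adds a constant to the AoI, and we omit it.

\subsection{Performance Metric}

Let $\Delta_x(t)$ be the time since the last update from location $x$, with $\Delta_x(0)=0$. Our metric is the time-average AoI at the worst location,
\begin{equation}
\bar\Delta=\sup_{x\in\Sp}\ \limsup_{T\to\infty}\frac1T\int_0^T\E[\Delta_x(t)]\,dt .
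\end{equation}
With sufficient energy, the source updates whenever it is covered, and we write $\bar\Delta_\infty$ for the resulting value. The \emph{revisit time} $\tau_{\rm rev}$ is the supremum of the lengths of all coverage gaps at all locations. Clearly,
\begin{equation}\label{eq:basic}
\bar\Delta\ge\bar\Delta_\infty,\qquad \bar\Delta_\infty\le\tau_{\rm rev}/2 .
\end{equation}

\section{Analysis of the Minimum AoI in NTN}

We first prove a lower bound. We then construct the constellations and apply them to sources with sufficient energy and to EH sources.

\subsection{The Pass Rate and a Lower Bound}

Let $\sigma$ be the area measure on $\Sp$, normalized to have mass one, and let $C_n$ be the great circle with unit normal $n$. Define
\begin{equation}\label{eq:V}
V=\inf_h\ \max_{n\in\Sp}\ \frac1{2\pi}\int_{C_n}h(x)\,|u(x,n\times x)|\,ds,
\qquad
\Lambda=\frac{VN_S\varphi}{2\pi}.
\end{equation}
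Here $h$ ranges over the continuous nonnegative functions of latitude with $\int h\,d\sigma=1$. The constant $V$ depends only on $\kappa$. It is the largest ground speed that can be shared evenly among all locations.

\begin{lemma}\label{lem:V}
We have $1\le V\le1+\kappa$. For each $\eps\in(0,1)$ there is a continuous $f>0$ on $\Sp$ with $\int f\,d\sigma=1$ such that
\begin{equation}\label{eq:f}
\frac1{2\pi}\int f(x\times v)\,|u(x,v)|\,dv\ge(1-\eps)V\qquad\text{for all }x\in\Sp,
\end{equation}
where $v$ runs over the unit tangent vectors at $x$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For each $\eps\in(0,1)$ there is $\eps_0>0$ such that every $\beta$-steered constellation with $\beta,\eta\le\eps_0$ satisfies $\bar\Delta_\infty\ge(1-\eps)/(2\Lambda)$.
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix~\ref{app:lower}.
\end{IEEEproof}

For $\kappa=0$ we have $V=1$. Then $\Lambda$ agrees, as $\varphi\to0$, with the satellite arrival rate $\lambda_{\rm os}=N_S\sin\varphi/(2\pi)$ of \cite{zhao}.

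\subsection{Separation of Crossing Satellite Streams}

Fix $\eps\in(0,1)$. For a space--time point $z=(x,t)$, consider the source whose position at time $t$ is $x$. We say that a constellation \emph{serves} $z$ according to one of three rules, each with a scale $\ell$.

\begin{itemize}
\item[(C)] \emph{Continuous coverage.} The source is covered at time $t$. Here $\ell=\varphi$.
\item[(R)] \emph{Bounded revisit.} The source is covered at some time in $[t,t+\tau]$. Here $\ell=\tau$ and $\varphi\le\tau$.
\item[(P)] \emph{Periodic passes.} For some $t_0\in[t,t+\tau]$, the source is covered throughout $t_0+j\tau+[0,g]$ for $j=0,\dots,K$, where $g=\eps\varphi/80$. Here $\ell=\tau$ and $q\tau\le\varphi\le\tau$, with $q\in(0,1)$ and the integer $K$ fixed.
\end{itemize}

Adding satellites never destroys service. Constants below may depend on $\kappa,\eps,q,K$, but not on $\varphi$ or $\tau$.

\begin{theorem}\label{th:steer}
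Let $\Gamma=3\sqrt3/2$ for rule (C), and $\Gamma=2V$ for rules (R) and (P). There are $c,\ell_0>0$ such that, whenever $\ell\le\ell_0$, some $\ell^{c}$-steered constellation with at most
\begin{equation}\label{eq:count}
(1+\eps)\frac{4\pi}{\Gamma\varphi\ell}
\end{equation}
satellites serves every point of $\Sp\times\R$. Its trajectories are smooth and $2\pi$-periodic.
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:global} derives the theorem from Lemmas~\ref{lem:lattice}--\ref{lem:laminate} below.
\end{IEEEproof}

The mechanism is easiest to see in a plane. Two streams with different velocities can be sorted into alternating stripes parallel to their relative velocity, after which they stay apart without thrust. Each stripe then contains one stream fewer, and the sorting can be repeated inside it at a finer scale. Forming stripes of width $w$ over a flight distance $r$ takes an acceleration of order $w/r^2$, which is small when the stripes are thin. Extra satellites guard the stripe boundaries. They are few, because each boundary is made of satellite paths.

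\subsubsection{Straightening the orbits}

Write $x=(x_\perp,x_3)$ and $\Omega=\cos t+x_3$. On $\mathcal D=\{|t|<\pi,\ \Omega>0\}$ define
\begin{equation}\label{eq:chart}
(X,T)=\frac{(x_\perp,\sin t)}{\Omega}\in\R^2\times\R .
\end{equation}
If $d$ is the polar angle of $x$, then $T\pm|X|=\tan\frac{t\pm d}2$. It follows that \eqref{eq:chart} is a diffeomorphism from $\mathcal D$ onto $\R^3$ and that
\begin{equation}\label{eq:conf}
|dX|^2-dT^2=\Omega^{-2}\left(|dx|^2-dt^2\right).
\end{equation}
We identify $\mathcal D$ with $\R^3$.

Along a circular orbit, the numerator and denominator of \eqref{eq:chart} are linear in $(\cos t,\sin t)$. Unless $\Omega\equiv0$ on the orbit, its graph over time therefore meets $\mathcal D$ in one full straight line. By \eqref{eq:conf}, this line is $X=y+Te$ with $|e|=1$, and each such line comes from exactly one orbit. We call $e$ the \emph{direction} of the orbit and $y$ its \emph{label}.

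The line with direction $e$ through $z$ has label $Y_e(z)=X-Te$. Let $v_e(z)$ be the velocity of its orbit at $z$, and let $J_e(z)$ be the derivative of $x\mapsto Y_e(x,t)$. This derivative is invertible, since the line is transversal to the surfaces of constant $t$.

The map $\iota(x,t)=(-x,t+\pi)$ preserves the graph of each circular orbit and maps source tracks to source tracks. The sets $\iota^j\mathcal D$, $j\in\Z$, partition $\{\Omega\ne0\}$. We will steer in the same way in all of them, so it suffices to serve $\mathcal D$ and $\{\Omega=0\}$.

A \emph{wavefront} is a set $W(a,\vartheta)=\{(x,t):a\cdot x=\cos(t-\vartheta)\}$ with $a\in\Sp$. The set $\{\Omega=0\}$ is a wavefront. Each plane $T-e\cdot X=s$ with $|e|=1$ also lies in a wavefront, because its equation is $e\cdot x_\perp+sx_3=\sin t-s\cos t$.

\subsubsection{Single streams and boundaries}

Put $\eps_1=\eps/10$ and
\begin{equation}\label{eq:A}
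A_e(z)=(1-\eps_1)^2\,|\det J_e(z)|\times
\begin{cases}
3\sqrt3/2,&\text{for (C)},\\
2\,|u(x,v_e(z))|,&\text{for (R) and (P)}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:lattice}
Fix a direction $e$ and a compact set $\mathcal K\subset\R^3$. There are $\delta,C_0>0$ such that the following holds for all small $\ell$ and all $z_0\in\mathcal K$. Some lattice $L\subset\R^2$ has cell area $A_e(z_0)\varphi\ell$ and a basis of length at most $C_0\ell$, and the lines with direction $e$ and labels in $L$ serve every $z$ with $|z-z_0|\le\delta$. Only their portions within $C_0\ell$ of $z$ are used.
\end{lemma}

\begin{lemma}\label{lem:wall}
For every wavefront and every $\eps'>0$, some open neighborhood of the wavefront, independent of $\ell$, can be served by at most $\eps'/(\varphi\ell)$ circular orbits for all small $\ell$.
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix~\ref{app:local}.
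\end{IEEEproof}

\subsubsection{Nested stripes}

Let $U\subset\R^3$ be bounded and open, and put $U_r=\{z:\operatorname{dist}(z,\R^3\setminus U)>r\}$. For a given direction $e$, a curve \emph{has label $y$ in $U$} if its intersection with $U$ is $\{Y_e=y\}\cap U$. A \emph{move of size $\beta$ in $U$} is a smooth diffeomorphism of $\R^3$ that is the identity outside a compact subset of $U$ and is within $\beta$ of the identity in the $C^2$ norm. Each curve may receive a different move. A move in $U$ does not change the part of a curve outside $U$.

\begin{lemma}\label{lem:move}
There is an absolute constant $c_0>0$ with the following property. Let $0<r<1$ and $0<w\le c_0r^2$, and tile $\R^2$ by half-open squares of side $w$. Consider curves that have labels in $U$ for a direction $e$, and a multiset $\mathcal T\subset\R^2$ of targets. Suppose that each tile contained in $Y_e(U)$ holds at least as many labels as targets. Then, after moves of size $O(w/r^2)$ in $U$, the targets in $Y_e(U_{2r})$ are the labels in $U_{2r}$ of distinct curves.
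\end{lemma}

Now fix distinct directions $e_1,\dots,e_k$, and write $Y_j$ and $A_j$ for $Y_{e_j}$ and $A_{e_j}$. Suppose that each $e_j$ has a lattice $L_j$ that serves all of $U$ as in Lemma~\ref{lem:lattice}, with constant $C_0$. A family of curves is a \emph{$j$-stream of weight $m$ in $U$} if the points of $m^{-1/2}L_j\cap Y_j(U)$ are the labels in $U$ of distinct curves of the family, for direction $e_j$. Thus a stream of weight $m$ has $m$ times the density of $L_j$.

The next lemma is the central step. It says that the weights of crossing streams add up.

\begin{lemma}\label{lem:laminate}
Let $m_1,\dots,m_k>0$ satisfy $\sum_jm_j>1$. There are $c_1,C_1>0$, depending only on these weights and on $C_0$, with the following property. Suppose that $k$ disjoint families of curves form $j$-streams of weight $m_j$ in $U$, for $j=1,\dots,k$. If
\begin{equation}\label{eq:scales}
0<r<1,\qquad 0<\beta\le c_1,\qquad \ell\le c_1(\beta r)^{2^k},
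\end{equation}
then, after moves of size $C_1\beta$ in $U$, the portions of the curves inside $U$ serve every point of $U_{3r}$.
\end{lemma}
\begin{IEEEproof}
Lemmas~\ref{lem:move} and \ref{lem:laminate} are proved in Appendix~\ref{app:laminate}.
\end{IEEEproof}

\subsection{Minimum Time-Average AoI with Sufficient Energy}

In the following regime, a location receives many passes per revolution but is rarely covered.

\begin{theorem}\label{th:aoi}
Let $N_S\varphi\to\infty$ and $N_S\varphi^2\to0$. Every sequence of $\beta$-steered constellations with $\beta\to0$ satisfies
\begin{equation}\label{eq:main}
\bar\Delta_\infty\ge\frac{1-o(1)}{2\Lambda},\qquad \tau_{\rm rev}\ge\frac{1-o(1)}{\Lambda},
\end{equation}
and one such sequence attains both bounds asymptotically. For each fixed $\eps\in(0,1)$, they are attained within a factor $1+\eps$ with $\beta=O((N_S\varphi)^{-c})$ for some $c>0$.
\end{theorem}
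\begin{IEEEproof}
Lemma~\ref{lem:lower} and \eqref{eq:basic} give \eqref{eq:main}. For achievability, put $\tau=(1+\eps)/\Lambda$. Then $\tau\to0$ and $\varphi/\tau\to0$, and the number \eqref{eq:count} for rule (R) equals $N_S$. Theorem~\ref{th:steer} gives a $\tau^c$-steered constellation with $\tau_{\rm rev}\le\tau$, and hence with $\bar\Delta_\infty\le\tau/2$. Finally, let $\eps$ decrease to zero slowly enough that the theorem still applies and the steering still tends to zero.
\end{IEEEproof}

We can also locate the constellation size at which coverage gaps disappear.

\begin{corollary}\label{cor:cover}
As $\varphi\to0$, continuous coverage of the whole Earth is possible with
\begin{equation}
N_S=(1+o(1))\frac{8\pi}{3\sqrt3\,\varphi^2}
\end{equation}
satellites and $\beta\to0$. No smaller constant is possible for any motion of the satellites.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{th:steer} with rule (C), and let $\eps\to0$ slowly. Conversely, if $N_S\ge3$ caps of radius $\varphi$ cover the sphere, then
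\[
\cos\varphi\le\frac1{\sqrt3}\cot\frac{\pi N_S}{6(N_S-2)}
\]
by the inequality of Fejes T\'oth \cite{fejes}. Expanding both sides gives $N_S\varphi^2\ge8\pi/(3\sqrt3)-o(1)$.
\end{IEEEproof}

\subsection{Minimum Time-Average AoI with Energy Harvesting}

Rule (P) lets a source find the passes without knowing the orbits or its own location. The \emph{slip policy} acts at epochs $t_1=\tau,t_2,\dots$ as follows.

\begin{itemize}
\item If fewer than $N+1$ units are stored, the source skips the epoch and sets $t_{i+1}=t_i+\tau$.
\item Otherwise it probes. If the probe succeeds, it transmits and sets $t_{i+1}=t_i+\tau$.
\item If the probe fails, it sets $t_{i+1}=t_i+\tau+g$, where $g=\eps\varphi/80$.
\end{itemize}

\begin{theorem}\label{th:eh}
Let $\eps\in(0,1)$ and
\begin{equation}
\tau^*=\max\left\{\frac1\Lambda,\ \frac{N+1}{\xi}\right\}.
\end{equation}
\begin{itemize}
\item[(a)] If $\beta,\eta\le\eps_0$, with $\eps_0$ as in Lemma~\ref{lem:lower}, then $\bar\Delta\ge(1-\eps)\tau^*/2$. This holds for every $\beta$-steered constellation, every buffer size and every policy, even one that knows all trajectories.
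\item[(b)] Fix $q\in(0,1)$, and put $S=\lceil80/(\eps q)\rceil$ and $\tau=(1+\eps)\tau^*$. There are $c,\tau_0>0$, depending only on $\kappa,\eps,q$, such that if
\begin{equation}
\tau\le\tau_0,\qquad q\tau\le\varphi\le\tau,\qquad B\ge N+1+\frac1\eps\ln\frac{8S}\eps,
\end{equation}
then the slip policy achieves $\bar\Delta\le(1+15\eps)\tau^*/2$ on some $\tau^c$-steered constellation of $N_S$ satellites.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:eh}.
\end{IEEEproof}

\begin{remark}
The two parts apply together. Fix $\eps$, then a small $\eta$, the payload $N$, the ratio $\xi/\Lambda$ and a large enough $B$, and let $N_S\to\infty$. Then $\tau\to0$ while $\varphi/\tau$ is a small constant. The optimum is set by the scarcer of the two resources, passes or energy, and their coupling costs nothing to leading order. The required buffer grows only logarithmically in $1/q$.
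\end{remark}

\section{Comparisons and Discussions}

Table~\ref{tab} lists leading constants for $\kappa=0$. The Poisson entry follows from \cite[Corollary~1]{zhao} with an unbounded attempt rate. A polar constellation with revisit time $\tau$ uses about $\pi/(2\varphi)$ planes of $2\pi/\tau$ satellites each. For continuous coverage, it uses about $2\pi/(3\varphi)$ planes of $2\pi/(\sqrt3\varphi)$ satellites each. In both cases, steering saves a fraction $1-2/\pi\approx36\%$ of the satellites in the limit.

\begin{table}[h]
\centering
\caption{Leading constants on a non-rotating Earth. The first two columns refer to the regime of Theorem~\ref{th:aoi}.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & $\Lambda\bar\Delta_\infty$ & $\Lambda\tau_{\rm rev}$ & $N_S\varphi^2$ for continuous coverage\\
\midrule
Poisson on--off model & $1$ & $\infty$ & not attained\\
Polar streets of coverage & $\pi/4$ & $\pi/2$ & $4\pi^2/(3\sqrt3)\approx7.60$\\
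Optimum with vanishing steering & $1/2$ & $1$ & $8\pi/(3\sqrt3)\approx4.84$\\
\bottomrule
\end{tabular}
\end{table}

For an EH source, the gain over the Poisson model can be far more than a factor of two, because Poisson passes cannot be predicted.

\begin{proposition}\label{pr:poisson}
Consider the on--off model of \cite{zhao} with $\kappa=0$. Its periods are independent, the off periods are exponential with rate $\lambda_{\rm os}$, and the on periods are shorter than $2\varphi$. If $\eta_0=2\varphi\lambda_{\rm os}<1$, then every policy that observes the channel only through its probes satisfies
\begin{equation}
\bar\Delta\ge\frac{(1-\eta_0)^2}{2\eta_0(\xi+\lambda_{\rm os})}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:poisson}.
\end{IEEEproof}

For example, take $\xi=(N+1)\lambda_{\rm os}$ and let $\eta$ be small, so that $\eta_0\approx4\eta/\pi$. The bound then exceeds the optimum of Theorem~\ref{th:eh} by a factor of about $1/((N+2)\eta_0)$, which is unbounded as $\eta\to0$.

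The results have three limitations. First, the exponent in Theorem~\ref{th:steer} is $c=2^{-k-1}$, where $k$ is the number of directions used. The thrust therefore decays very slowly, and we claim no gain at present constellation sizes. Second, the model omits oblateness, drag and collision avoidance, and we do not bound the thrust that they require. Third, the constructions use a nonzero thrust, so we do not claim that exact circular orbits attain these bounds.

\section{Conclusion}

We found the leading-order minimum AoI of large single-altitude constellations with small footprints and vanishing steering. Sorting the crossing streams into nested stripes makes the passes regular at every location without a leading-order waste of satellites. With a large enough buffer and a fixed ratio of pass duration to update period, an EH source can follow these passes with a timer. Continuous global coverage needs asymptotically no more satellites than a static covering. A construction with fewer nested scales, and one that accounts for nodal precession, would show how much of this gain is available in practice.

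\appendices

\section{}\label{app:lower}

\emph{Proof of Lemma~\ref{lem:V}.}
For a probability measure $\nu$ on orbit normals, define a measure $\mu_\nu$ on $\Sp$ by
\[
\int h\,d\mu_\nu=\int\frac1{2\pi}\int_{C_n}h(x)\,|u(x,n\times x)|\,ds\ \nu(dn).
\]
If $\nu=f\sigma$, then the density of $\mu_\nu$ with respect to $\sigma$ is the left side of \eqref{eq:f}. This follows by conditioning a uniformly random frame $(x,v,x\times v)$ on its first or its last vector.

Taking $h=1$ gives $V\le1+\kappa$. Taking $f=1$ and using $|u(x,v)|+|u(x,-v)|\ge2$ gives $\mu_\sigma\ge\sigma$, so $V\ge1$.

The pairing $\int h\,d\mu_\nu$ is bilinear and continuous in each argument. The admissible $h$ form a convex set, and the measures $\nu$ form a weakly compact convex set. By the minimax theorem \cite{sion}, some $\nu$ satisfies $\int h\,d\mu_\nu\ge V$ for all admissible $h$. Averaging $\nu$ over rotations about $p$ preserves these integrals and makes $\mu_\nu$ invariant under those rotations. Hence we may assume $\mu_\nu\ge V\sigma$.

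If a rotation $R$ satisfies $|Rp-p|\le(1-\kappa)\eps/2$, then $|u(Rx,Rv)|\ge(1-\eps/2)|u(x,v)|$. Thus $\mu_{R\nu}\ge(1-\eps/2)V\sigma$. Average $R\nu$ against a smooth probability density supported on such rotations, and then mix in a fraction $\eps/2$ of $\sigma$. The result has a continuous positive density $f$, and $\mu_{f\sigma}\ge(1-\eps)V\sigma$. Continuity gives \eqref{eq:f} at every point. \hfill$\square$

\emph{Proof of Lemma~\ref{lem:lower}.}
Fix $\eps'>0$ and an admissible $h$ for which the maximum in \eqref{eq:V} is at most $V+\eps'$. Note that $\varphi\le2\sqrt{\eps_0}$.

Moving a cap of radius $\varphi$ by a distance $d$ adds at most $2d\sin\varphi$ to the area it has covered. Indeed, place both centers on an equator. Each parallel that meets the cap then gains at most $d$ in longitude.

Let $x_i(t)$ be the track of satellite $i$ in the frame of the Earth. Apply the preceding estimate along finer and finer partitions of $[t-s,t]$. The locations that this satellite covers during the interval have $h\sigma$-measure at most
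\[
\|h\|_\infty\frac{\varphi^2}4+\frac\varphi{2\pi}\int_{t-s}^t\big(h(x_i(t'))+o(1)\big)\,|x_i'(t')|\,dt' ,
\]
where $o(1)$ tends to zero uniformly with $\varphi$. The function $h$ depends only on latitude, and the satellite is $\beta$-close to a circular orbit. So for small $\eps_0$, the mean of the integrand over any revolution is at most $V+2\eps'$.

Put $\Lambda'=(1+2\eps')\Lambda$ and sum over the satellites. The upper time average of $(h\sigma)\{x:\Delta_x(t)\le s\}$ is at most $\|h\|_\infty\eta+\Lambda's$. Integrating the complementary measure over $s\in[0,1/\Lambda']$ gives
\[
\liminf_{T\to\infty}\int_{\Sp}\frac1T\int_0^T\min\{\Delta_x(t),1/\Lambda'\}\,dt\ h\,d\sigma\ \ge\ \frac{(1-\|h\|_\infty\eta)^2}{2\Lambda'} .
\]
The inner averages are bounded, so the reverse Fatou lemma shows that the left side is at most $\bar\Delta_\infty$. Choose $\eps'$ and then $\eps_0$ small. \hfill$\square$

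\section{}\label{app:local}

For rules (C) and (R), set $K=0$ in this appendix.

\emph{Proof of Lemma~\ref{lem:lattice}.}
Let $z_0=(x_0,t_{z_0})$ and $u_0=u(x_0,v_e(z_0))$. Define $H=J_e(z_0)^{-1}Y_e$, with values in the tangent plane at $x_0$. Give this plane orthonormal coordinates whose first axis points along $-u_0$. Under $H$, each line with direction $e$ becomes a fixed point of the plane.

Since $Y_e$ is constant along these lines, $\partial_tY_e=-J_ev_e$. The image of a source under $H$ therefore has velocity $-J_e(z_0)^{-1}J_e(z)\,u(x,v_e(z))$. For any $\zeta>0$, uniform continuity gives a $\delta>0$ such that the following hold within $2\delta$ of $z_0$.
\begin{itemize}
\item The image of a source has velocity within $\zeta$ of $(|u_0|,0)$.
\item The singular values of the derivative of $x\mapsto H(x,t)$ are at least $1-\zeta$.
\end{itemize}
For small $\ell$, a source that starts within $\delta$ of $z_0$ stays in this region for time $(K+2)\ell$, together with the cap of radius $\varphi$ around it. The image of that cap contains the disc of radius $(1-\zeta)\varphi$ around the image of the source. Hence the source is covered whenever its image is within $(1-\zeta)\varphi$ of the image of a satellite.

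We take $L=J_e(z_0)L'$, with $L'$ as follows.

For (C), $L'$ is the hexagonal lattice of covering radius $(1-\eps_1)\varphi$. It suffices to take $\zeta\le\eps_1$.

For (R), $L'=(1-\eps_1)|u_0|\tau\Z\times2(1-\eps_1)\varphi\Z$. If $\zeta\le\eps_1(1-\kappa)$, then the first coordinate of the source advances by at least $(1-\eps_1)|u_0|\tau$ in time $\tau$. The source thus crosses a row of $L'$, and at that moment it is within $(1-\eps_1)\varphi$ of a lattice point.

For (P), $L'=|u_0|\tau\Z\times2(1-\eps_1)^2\varphi\Z$. Let $t_0\in[t,t+\tau]$ be a time at which the source would cross a row if its velocity were exactly $(|u_0|,0)$. During $t_0+j\tau+[0,g]$, with $0\le j\le K$, its actual distance from $L'$ is at most
\[
(1-\eps_1)\varphi+2g+\zeta(K+2)\tau .
\]
We have $2g=\eps_1\varphi/4$. If $\zeta\le\eps_1q/(4K+8)$, the distance is at most $(1-\eps_1/2)\varphi\le(1-\zeta)\varphi$.

In each case $L$ has cell area $A_e(z_0)\varphi\ell$. Since $\varphi\le\ell$, its basis has length $O(\ell)$, and all the contacts used occur within $O(\ell)$ of $z$. \hfill$\square$

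\emph{Proof of Lemma~\ref{lem:wall}.}
Let the wavefront be $W(a,\vartheta)$, and let $d(x)$ be the angular distance from $a$. Call $t\pm d(x)$, modulo $2\pi$, the two \emph{phases} of $(x,t)$. A point with phase $\vartheta'$ lies on an orbit
\begin{equation}\label{eq:ring}
a\cos(t-\vartheta')+a'\sin(t-\vartheta'),\qquad a'\perp a .
\end{equation}
The neighborhood consists of the points with a phase at distance less than $r$ from $\vartheta$.

Put $s_0=\varphi$ for (C) and (P), and $s_0=(1-\kappa)\tau$ for (R). Use the orbits \eqref{eq:ring} with $\lceil2\pi/\varphi\rceil$ equally spaced vectors $a'$, and with all $\vartheta'\in\vartheta+s_0\Z$ within $3r$ of $\vartheta$. For $\ell\le r$ their number is $O(r/(\varphi\ell))$, which is at most $\eps'/(\varphi\ell)$ once $r$ is fixed small enough.

Along the track of a source, each phase increases at a rate between $1-\kappa$ and $1+\kappa$. For small $\ell$, a phase that starts within $r$ of $\vartheta$ stays within $2r$ for time $(K+2)\ell$. For (C) and (P), rounding $a'$ and $\vartheta'$ each changes the position \eqref{eq:ring} by at most $\varphi/2$. The source is therefore covered throughout this time. For (R), the phase reaches one of the chosen values $\vartheta'$ within time $\tau$, and the source is covered at that moment. \hfill$\square$

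\section{}\label{app:laminate}

\emph{Proof of Lemma~\ref{lem:move}.}
Mollifying the indicator of $U_{r/2}$ gives a smooth function $\chi$ with compact support in $U$, with $\chi=1$ on $U_r$ and $|\nabla^i\chi|=O(r^{-i})$ for $i=0,1,2$.

We have $Y_e(z+(d,0))=Y_e(z)+d$, so each tile that meets $Y_e(U_{2r})$ is contained in $Y_e(U)$. In each such tile, assign distinct curves to the targets. If a curve with label $y$ is assigned to $y+d$, apply to it
\[
\Phi(z)=z+\chi(z)\,(d,0),\qquad |d|\le\sqrt2\,w<r .
\]
For small $c_0$ this is a diffeomorphism, and it is a move of size $O(w/r^2)$ in $U$. For $z\in U_{2r}$ we have $z-(d,0)\in U_r$, and hence $\Phi^{-1}(z)=z-(d,0)$. The moved curve therefore has label $y+d$ in $U_{2r}$. \hfill$\square$

\emph{Proof of Lemma~\ref{lem:laminate}.}
We use induction on $k$. Put $w=\beta r^2$. By \eqref{eq:scales}, we can make $\ell/w$ as small as needed by decreasing $c_1$. Let $|L_j|$ be the cell area of $L_j$. For fixed $m$, the lattice $m^{-1/2}L_j$ has a cell of diameter $O(\ell)$. A rectangle with sides at most $w$ and area $\theta w^2$ therefore contains
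\begin{equation}\label{eq:points}
\big(m\theta+O(\ell/w)\big)\,w^2/|L_j|
\end{equation}
of its points.

\emph{Base case.} If $k=1$, then $m_1>1$. By \eqref{eq:points}, Lemma~\ref{lem:move} applies with $\mathcal T=L_1$ and produces a stream of weight one in $U_{2r}$. This stream serves $U_{3r}$, because $C_0\ell<r$.

\emph{Forming the stripes.} Let $k\ge2$. Choose $m\in(0,m_1+m_2)$ with $m+m_3+\dots+m_k>1$, and put $\alpha=m_1/(m_1+m_2)$. For a small enough $b\in(0,1)$,
\begin{equation}\label{eq:slack}
\alpha m+4b<m_1,\qquad(1-\alpha)m<m_2 .
\end{equation}
Let $\hat n$ be a unit vector perpendicular to $e_1-e_2$. The linear function
\[
\psi=\hat n\cdot Y_1=\hat n\cdot Y_2
\]
is constant along lines of both directions, and $|\nabla\psi|\le\sqrt2$. Define
\[
I_1=w\big((0,\alpha)+\Z\big),\qquad I_2=w\big((\alpha,1)+\Z\big),\qquad I_0=w\big((-b,b)+\{0,\alpha\}+\Z\big).
\]
The targets of the first stream are the disjoint union of
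\[
\{y\in m^{-1/2}L_1:\hat n\cdot y\in I_1\}\qquad\text{and}\qquad\{y\in L_1:\hat n\cdot y\in I_0\}.
\]
The curves assigned to the second set are called \emph{guards}. The targets of the second stream are $\{y\in m^{-1/2}L_2:\hat n\cdot y\in I_2\}$.

Use tiles of side $w$ with one side parallel to $\hat n$. In each tile, the conditions $\hat n\cdot y\in I_1$, $I_2$ and $I_0$ select area fractions $\alpha$, $1-\alpha$ and at most $4b$. Each selected set is a union of at most three rectangles. By \eqref{eq:points} and \eqref{eq:slack}, Lemma~\ref{lem:move} applies to both streams, with moves of size $O(\beta)$.

Put $U^i=U_{2r}\cap\{\psi\in I_i\}$ for $i=0,1,2$. After these moves:
\begin{itemize}
\item In $U^0$, the guards form a $1$-stream of weight one.
\item In $U^1$, other curves of the first family form a $1$-stream of weight $m$.
\item In $U^2$, the second family forms a $2$-stream of weight $m$.
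\item The families $3,\dots,k$ are untouched, so they keep their weights in both $U^1$ and $U^2$.
\end{itemize}

\emph{Applying the induction hypothesis.} Put $r'=bw/10$. Since $\beta r'=(b/10)(\beta r)^2$, condition \eqref{eq:scales} with a small enough $c_1$ implies the corresponding condition for $k-1$ and $r'$. Apply the induction hypothesis in $U^1$ and in $U^2$, each time with the weights $m,m_3,\dots,m_k$. The guards are not moved again.

The sets $U^1$ and $U^2$ are disjoint. Hence the moves in one of them affect neither the labels nor the service in the other. The curves now serve $(U^1)_{3r'}$ and $(U^2)_{3r'}$. The guards serve $(U^0)_{3r'}$, because $C_0\ell<r'$.

Let $z\in U_{3r}$. If $\psi(z)$ is within $bw/2$ of $w(\{0,\alpha\}+\Z)$, put $i=0$. Otherwise choose $i\in\{1,2\}$ with $\psi(z)\in I_i$. In either case, the distance from $z$ to the complement of $U^i$ is at least
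\[
\min\{r,\ bw/(2\sqrt2)\}>3r' ,
\]
so $z$ is served. Each curve has received at most three moves of size $O(\beta)$ in $U$, and their composition is again such a move. \hfill$\square$

\section{}\label{app:global}

\emph{Proof of Theorem~\ref{th:steer}.}
For (R) and (P), take $f$ from Lemma~\ref{lem:V} with $\eps_1$ in place of $\eps$. For (C), take $f=1$. Put
\[
M=\frac{4\pi}{(1-\eps_1)^4\,\Gamma}.
\]
The sets, directions and weights chosen in Steps 1--3 do not depend on $\ell$.

\emph{Step 1: Reduction to a compact set.}
By Lemma~\ref{lem:wall}, we serve a neighborhood of $\{\Omega=0\}$ with at most $\eps_1M/(3\varphi\ell)$ orbits. The closure of $\mathcal D$ in $\Sp\times\R$ is compact, and its boundary lies in $\{\Omega=0\}$. The rest of $\mathcal D$ is therefore a compact set $\mathcal K\subset\R^3$. Let $\mathcal K'$ be its closed $1$-neighborhood. Let $Q$ be a square whose interior contains $Y_e(\mathcal K')$ for every $e$.

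\emph{Step 2: Finitely many directions.}
Draw a circular orbit whose normal has law $f\sigma$ and whose phase is uniform. At every time $t$, its position and velocity have law $f(x\times v)\,dx\,dv/(8\pi^2)$, where $dx$ is area and $dv$ is arc length.

For fixed $t$ and $(x,t)\in\mathcal D$, the map from $(x,v)$ to the direction and label $(e,y)$ is a diffeomorphism onto its image. For $t=0$, this image contains all pairs $(e,y)$. Hence $(e,y)$ has a continuous positive density $F$. Changing variables at time $t$ gives, for every $z=(x,t)\in\mathcal D$,
\[
F(e,Y_e(z))\,|\det J_e(z)|\,de=\frac{f(x\times v)}{8\pi^2}\,dv,\qquad v=v_e(z).
\]
Together with \eqref{eq:f} and \eqref{eq:A}, this yields
\begin{equation}\label{eq:supply}
M\int F(e,Y_e(z))\,A_e(z)\,de\ \ge\ M\,\frac{(1-\eps_1)^3\,\Gamma}{4\pi}=\frac1{1-\eps_1}.
\end{equation}
Take $k$ equally spaced directions $e_j$, and put $\rho_j(y)=(2\pi M/k)F(e_j,y)$. The Riemann sums in $e$ converge uniformly on compact sets. So we can fix $k$ such that
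\begin{equation}\label{eq:riemann}
\sum_j\rho_j(Y_j(z))A_j(z)>1\quad\text{on }\mathcal K',\qquad\sum_j\int_Q\rho_j\le(1+\eps_1)M .
\end{equation}

\emph{Step 3: Cells.}
For three distinct unit vectors $e$, the functions $T-e\cdot X$ are linearly independent. Their equally spaced level planes cut $\R^3$ into open parallelepipeds. We call those whose closures meet $\mathcal K$ \emph{cells}, and we choose a point $z_U$ in each cell $U$.

Make the cells so small that they lie in $\mathcal K'$ and that Lemma~\ref{lem:lattice}, applied at $z_U$, gives lattices $L_1,\dots,L_k$ serving all of $U$. By \eqref{eq:riemann} and uniform continuity, small enough cells also admit weights $m_j=m_j(U)$ with
\begin{equation}\label{eq:weights}
0<m_j<A_j(z_U)\inf_U(\rho_j\circ Y_j),\qquad\sum_jm_j>1 .
\end{equation}
There are finitely many cells, and their faces lie in finitely many wavefronts. By Lemma~\ref{lem:wall}, we serve neighborhoods of these wavefronts with at most $\eps_1M/(3\varphi\ell)$ orbits in total. The faces are compact. Hence there is $r\in(0,1)$ such that every remaining point of $\mathcal K$ lies in $U_{5r}$ for some cell $U$. The orbits from Steps 1 and 3 are never moved.

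\emph{Step 4: The main satellites.}
For small $\ell$, tile $Q$ by squares of side $w_0\in[\sqrt\ell,2\sqrt\ell]$. For each $j$ and each tile, take $\lceil w_0^2\max\rho_j/(\varphi\ell)\rceil$ circular orbits with direction $e_j$ and labels in that tile, where the maximum is over the closed tile. Since $w_0^2/(\varphi\ell)\ge1/\varphi\to\infty$, their total number is at most $((1+\eps_1)M+o(1))/(\varphi\ell)$. For small $\ell$, the whole constellation thus has at most
\[
\frac{(1+2\eps_1)M}{\varphi\ell}\le(1+\eps)\frac{4\pi}{\Gamma\varphi\ell}
\]
satellites.

\emph{Step 5: Steering.}
Fix a cell $U$. We have $|L_j|=A_j(z_U)\varphi\ell$ and $\ell/w_0\to0$. By \eqref{eq:points} and \eqref{eq:weights}, each tile contained in $Y_j(U)$ holds at least as many labels of direction $e_j$ as points of $m_j^{-1/2}L_j$. Lemma~\ref{lem:move} therefore produces a $j$-stream of weight $m_j$ in $U_{2r}$ for each $j$, with moves of size $O(\sqrt\ell)$.

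Apply Lemma~\ref{lem:laminate} in $U_{2r}$ with $\beta=C\ell^{2^{-k}}$, where $C$ is a large constant. For small $\ell$, the conditions \eqref{eq:scales} hold, and the curves serve $(U_{2r})_{3r}\supset U_{5r}$. The cells are disjoint, so this can be done in all of them independently. Each satellite receives a total move of size $O(\ell^{2^{-k}})$, supported in the fixed compact set $\mathcal K'$.

Transfer this move to $\mathcal D$ by \eqref{eq:chart}, and to each $\iota^j\mathcal D$ by conjugation. This gives a diffeomorphism of $\Sp\times\R$ that commutes with $\iota$ and is $O(\ell^{2^{-k}})$-close to the identity in $C^2$. Along the image of the orbit's graph, time is still a valid parameter. The image is thus the graph of a smooth $2\pi$-periodic trajectory that is $O(\ell^{2^{-k}})$-close to the orbit in $C^2$.

The resulting constellation is $\iota$-invariant and serves $\mathcal D\cup\{\Omega=0\}$, so it serves every point. For small $\ell$ it is $\ell^c$-steered with $c=2^{-k-1}$. \hfill$\square$

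\section{}\label{app:eh}

\emph{Proof of Theorem~\ref{th:eh}(a).}
Let $n_T$ be the number of updates by time $T$. Then $\E[n_T]\le(B+\xi T)/(N+1)$. The Cauchy--Schwarz inequality gives $\int_0^T\Delta_x\,dt\ge T^2/(2n_T+2)$. By Jensen's inequality, $\bar\Delta\ge(N+1)/(2\xi)$. Lemma~\ref{lem:lower} and \eqref{eq:basic} give the other bound. \hfill$\square$

\emph{Proof of Theorem~\ref{th:eh}(b).}
Apply Theorem~\ref{th:steer} with rule (P) and $K=\lceil8S^2/\eps\rceil$. Since $\tau\ge(1+\eps)/\Lambda$, it needs at most $N_S$ satellites. Fix any location.

\emph{Failed probes.}
Start at any epoch $t_i$, and let $t_0\in[t_i,t_i+\tau]$ be given by rule (P). If $n$ probes fail at the epochs $i,\dots,i+j-1$, then $t_{i+j}=t_i+j\tau+ng$. Once $n$ reaches $\lceil(t_0-t_i)/g\rceil\le S$, this epoch lies in $t_0+j\tau+[0,g]$. No further probe then fails while $j\le K$. Hence any $K+1$ consecutive epochs contain at most $S$ failed probes.

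\emph{Skipped epochs.}
Let $H_i$ be the energy that arrives in $(t_i,t_i+\tau]$, and $H_0$ the energy that arrives in $(0,\tau]$. The epochs are stopping times and these intervals are disjoint. So the $H_i$ are independent Poisson variables with mean $\xi\tau\ge(1+\eps)(N+1)$. The stored energy $E_i$ just before epoch $i$ satisfies
\[
B-E_{i+1}\le\max\{0,\ B-E_i+N+1-H_i\}.
\]
The steps $N+1-H_i$ have negative mean. Moreover, $\E[e^{\eps(N+1-H_i)}]\le1$, because $(1+\eps)(1-e^{-\eps})\ge\eps$. Iterating the recursion bounds $B-E_i$ by the larger of two terms. One is the maximum of the backward partial sums of the steps, and the other is $B$ plus their full sum, which tends to $-\infty$. The maximal inequality for nonnegative supermartingales gives
\[
\limsup_{i\to\infty}\Pr(\text{epoch $i$ is skipped})\le e^{-\eps(B-N-1)}\le\frac\eps{8S}.
\]

\emph{Runs without an update.}
Let $Z_i$ be the number of consecutive epochs without an update that end at epoch $i$, so that $Z_i=0$ if epoch $i$ delivers one. By the two preceding estimates, the upper Ces\`aro limit of $\Pr(Z_i\ge1)$ is at most
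\[
\frac S{K+1}+\frac\eps{8S}\le\frac\eps{4S}.
\]
Let $n\ge8S$. Any $n$ consecutive epochs contain at most $S\lceil n/(K+1)\rceil\le n/4$ failed probes. Epoch $j$ is not skipped if $H_{j-1}\ge N+1$. This event has probability at least $1/2$, since a Poisson variable with integer mean has that mean as a median. If $Z_i\ge n$, then at most $n/4$ of $n$ such independent events occur. Hoeffding's inequality gives $\Pr(Z_i\ge n)\le e^{-n/8}$. Therefore
\[
\E[Z_i]\le8S\Pr(Z_i\ge1)+8e^{-S},
\]
and the upper Ces\`aro limit of $\E[Z_i]$ is at most $3\eps$.

\emph{The average age.}
The age just after epoch $i$ is at most $Z_i(\tau+g)$. Its integral up to the next epoch is at most $Z_i(\tau+g)^2+(t_{i+1}-t_i)(\tau+g)/2$. At most $T/\tau$ epochs occur by time $T$, and $g\le\eps\tau/80$. Hence
\[
\bar\Delta\le\frac{\tau+g}2+\frac{3\eps(\tau+g)^2}\tau\le(1+7\eps)\frac\tau2\le(1+15\eps)\frac{\tau^*}2 .
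\]
This proves part (b). \hfill$\square$

\section{}\label{app:poisson}

\emph{Proof of Proposition~\ref{pr:poisson}.}
Generate the channel from a Poisson process of rate $\lambda_{\rm os}$, whose points start an on period whenever they find the channel off. Call a probe \emph{fresh} if no probe succeeded during the preceding $2\varphi$ time units.

We claim that a fresh probe succeeds with conditional probability at most $\eta_0$. Fix the energy arrivals, the policy's randomness and the earlier probe outcomes. These determine the time $s$ of the probe. Condition also on the channel up to $s-2\varphi$, including the length of any on period then in progress. Before conditioning on the failures in $(s-2\varphi,s)$, the event that $(s-2\varphi,s]$ has no Poisson point has probability at least $1-\eta_0$. On that event the channel is off at $s$, and also at every time in the window at which it could be off. Conditioning on the observed failures can only make the event more likely, which proves the claim.

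Probes occur at rate at most $\xi$, so fresh successes occur at rate at most $\eta_0\xi$. An on period that contains an update either contains a fresh success or follows an off period of length at most $2\varphi$. The latter periods occur at rate at most $\eta_0\lambda_{\rm os}$. So on periods that contain an update occur at rate at most $\eta_0(\xi+\lambda_{\rm os})$.

For $t>s$, the age at time $t$ can be at most $s$ only if the channel is on or such a period ended within the last $s$ time units. The channel is on for a fraction at most $\eta_0$ of the time. Hence the upper time average of $\Pr(\Delta(t)\le s)$ is at most $\eta_0+\eta_0(\xi+\lambda_{\rm os})s$. Integrating the complementary probability over $s$ proves the bound. \hfill$\square$

\end{document}
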